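# One rotation for all decisions: uniform ANOVA smoothing in two-stage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasi-Monte Carlo methods for two-stage stochastic mixed-integer programs use the same coordinates for every first-stage decision. The generic smoothness of low order ANOVA terms, however, is known only outside a null set of rotations that depends on the decision. We determine how much smoothness remains when one rotation has to serve all decisions. Consider $d$-dimensional normal data, rational recourse matrices, relatively complete recourse, dual feasibility and a compact first-stage set. Let $\mu\le d-2$ be the number of continuous first-stage variables, not counting directions that merely translate the random vector. For almost every orthogonal matrix, the ANOVA terms of order at most $\lceil (d-\mu)/3\rceil$ are bounded in a weighted mixed Sobolev space, uniformly over all decisions. For deterministic second-stage costs the order rises to $\lfloor (d-\mu)/2\rfloor$. Both orders are optimal: for suitable programs the next order fails for every orthogonal matrix. The proof rests on a maximal estimate for projections of subanalytic families, derived from Gromov's waist inequality.

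## 1 Introduction

The integrands of two-stage stochastic mixed-integer programs have kinks and jumps. They therefore lie outside the mixed Sobolev spaces in which randomized Quasi-Monte Carlo (QMC) methods converge at a rate close to $O(n^{-1})$ [15,19]. Their low order ANOVA terms can nevertheless be smooth. Griebel, Kuo and Sloan [9] established this effect for a kink along one hypersurface under a monotonicity assumption. Jumps are treated in [10,12], and [8] describes the singularities that arise without monotonicity.

Leövey and Römisch carried the idea over to linear [17] and mixed-integer [18] two-stage programs. For normal data and a *fixed* first-stage decision $x$, Theorem 3 of [18] states that the terms of order at most two have mixed weak first derivatives after almost every orthogonal transformation. An extension to order $d/2-1$ is indicated there.

The exceptional set in that theorem depends on $x$. But scenarios are generated before $x$ is known, and the error analysis for optimal values in [18, Theorem 2] requires smoothness for all feasible $x$ in one coordinate system. Uncountably many null sets may cover the orthogonal group. So we ask: *up to which order can a single rotation smooth the ANOVA terms of all decisions?*

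The answer is that, in the worst case, each continuous first-stage variable costs exactly one dimension of the random vector. Integer first-stage variables cost nothing, and neither do directions that act as translations of the random vector. Let $\mu\le d-2$ count the remaining directions, and let the standing assumptions of Sect. 2 hold. Our main result (Theorem 2) gives uniform bounds up to order $\lceil(d-\mu)/3\rceil$ for almost every rotation, and up to order $\lfloor(d-\mu)/2\rfloor$ if the second-stage costs are deterministic. Theorem 3 provides programs for which no rotation reaches the next order. In particular, the second order statement of [18] holds uniformly in $x$ if $d-\mu\ge4$, and can fail for all rotations if $d-\mu=3$.

The bounds hold in the tensor product space used for lattice rules. They thus give a sufficient condition of the kind requested at the end of [18]. We also obtain a version for lognormal data. The polyhedral representation of the integrand in [18, Proposition 2] is not used, because it can fail when costs and right-hand sides are both random (Remark 1).

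For a single function, the gain of half a derivative per generically integrated variable is classical, and our averaging over rotations follows that theory [7,20]. Repeated use of the divergence theorem for polyhedra is also standard (see, e.g., [1]). The new step is to take a supremum over decisions (Proposition 2). We select a bad decision for each bad rotation. By Gromov's waist inequality [11,14], one decision is then bad for so many rotations that the average is violated. Selections of bounded complexity were used in a related spirit for Kakeya-type problems by Katz and Rogers [13].

## 2 Two-stage mixed-integer integrands and their local structure

We study the program
$$\min\Big\{\langle c,x\rangle+\int_{\mathbb R^d}f_x(\xi)\rho(\xi)\,d\xi:\ x\in X\Big\},\qquad f_x(\xi)=\Phi\big(q(\xi),h(\xi)-T(\xi)x\big),\tag{1}$$
where $q,h,T$ are affine in $\xi$ and
$$\Phi(q,t)=\inf\{\langle q_1,y_1\rangle+\langle q_2,y_2\rangle:\ W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\}.\tag{2}$$
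The standing assumptions are as follows.

**(A1)** The matrix $W=(W_1,W_2)$ is rational.

**(A2)** The set $X\subset\mathbb R^m\times\mathbb Z^{m_0}$ is nonempty and compact. For all $(x,\xi)\in X\times\mathbb R^d$, the second-stage program is feasible and its linear relaxation is dual feasible.

**(A3)** $\rho$ is the standard normal density.

Other normal distributions reduce to (A3) by an affine substitution. The number of integer second-stage decisions may be infinite. For $x\notin X$ we define $f_x$ by (1) where the second stage is feasible, and by $0$ elsewhere.

Denote the linear parts of $q,h,T$ by $q',h',T'$. Let $\mathcal L$ be the space of all $v\in\mathbb R^m\times\{0\}$ for which some $w\in\mathbb R^d$ satisfies
$$q'w=0,\qquad T'(w)=0,\qquad T(\xi)v=h'w\quad(\xi\in\mathbb R^d).$$
We can choose $w$ linearly in $v$, and then
$$f_{x+v}(\xi)=f_x(\xi-w).\tag{3}$$
The *effective first-stage dimension* is
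$$\mu=m-\dim\mathcal L .$$
For deterministic $T$ one has $\mu\le\operatorname{rank}T$. If, moreover, each vector $Tv$ can be reproduced by shifting components of $\xi$ that do not enter the costs, then $\mu=0$.

We need the proximity theorem of Cook, Gerards, Schrijver and Tardos [4] in the following form, and recall their argument.

**Lemma 1** *Assume (A1). There are $\Delta>0$ and finitely many matrices $B_i$ with the following property. If (2) is feasible and its relaxation is dual feasible, then for some $i$ the infimum in (2) may be restricted to points $y=(y_1,y_2)$ with $|y-B_it|\le\Delta$.*

*Proof* The relaxation is optimal on a minimal face $\{y:W_Iy=t_I\}$. The least norm point $\bar y$ of this face has the form $B_it$.

Let $y$ be feasible for (2). Then $y-\bar y$ lies in one of the finitely many rational cones obtained by prescribing a weak sign for each component of $Wv$. Write $y-\bar y=\sum_l\alpha_lv_l$ with $\alpha_l\ge0$ and fixed integer generators $v_l$ of that cone, and put $v=\sum_l\lfloor\alpha_l\rfloor v_l$. Each component of $Wv$ lies between $0$ and the corresponding component of $W(y-\bar y)$. Hence $\bar y+v$ and $y-v$ satisfy the inequalities in (2). Optimality of $\bar y$ gives $\langle q,v\rangle\ge0$. Thus $y-v$ is feasible for (2), costs no more than $y$, and is within $\sum_l|v_l|$ of $\bar y$. □

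Throughout, *subanalytic* means globally subanalytic. This class contains the semialgebraic functions and the restrictions of entire functions to cubes, and is closed under first order definitions.

We call a set $\mathcal G$ of functions $(\nu,\xi)\mapsto g_\nu(\xi)$ on $[0,1]^\mu\times\mathbb R^d$ *tame* if its members are of the form $G(p,\cdot,\cdot)$ for a single subanalytic function $G$ with a finite-dimensional parameter $p$. We require that $|G|\le1$ and that $G=0$ for $|\xi|>r_0$, with some fixed $r_0$.

Let $\chi$ be a tensor product B-spline of class $C^d$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)=1$, and put $n_j=\lceil1+|j|\rceil$.

**Proposition 1** *Assume (A1) and (A2). There are a tame set $\mathcal G$ and subsets $\mathcal G_j$, $j\in\mathbb Z^d$, with at most $Cn_j^\mu$ elements, such that the following hold.*

*(a) For each $x\in X$ there are $w$ with $|w|\le C$, functions $g^j\in\mathcal G_j$ and points $\nu_j\in[0,1]^\mu$ with*
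$$f_x(\xi)=C\sum_{j}n_j^2\,g^j_{\nu_j}(\xi-j-w).$$

*(b) For each $g\in\mathcal G$ and each $\nu$, a bounded number of hyperplanes cut $\mathbb R^d$ into polyhedra $P$ such that $g_\nu$ agrees on $\operatorname{int}P$ with a Lipschitz function $g_P$ on $P$. The Lipschitz constants are uniformly bounded. If $q$ is deterministic, the $g_P$ are also uniformly bounded in $C^d$.*

*(c) For each integer $s\ge1$ there is a closed semialgebraic cone $\Gamma_s$ of dimension at most $\mu+s-1$ that contains the normal spaces of all faces of codimension at most $s-1$ of all these polyhedra.*

*Proof* Every $x\in X$ can be written as $x^0+B\nu+v$. Here $B$ is a fixed matrix, $x^0$ belongs to a finite set, $\nu\in[0,1]^\mu$, and $v$ lies in a bounded part of $\mathcal L$.

Given $j$, divide $[0,1]^\mu$ into $n_j^\mu$ equal cubes. Each cube and each $x^0$ yield, after rescaling, an affine map $x(\cdot)$ on $[0,1]^\mu$ whose image has diameter $O(1/n_j)$. Let $\mathcal G_j$ consist of the corresponding functions
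$$g_\nu(\xi)=C^{-1}n_j^{-2}\chi(\xi)f_{x(\nu)}(j+\xi),$$
and let $\mathcal G=\bigcup_j\mathcal G_j$. Then (a) follows from (3).

For $\xi\in\operatorname{supp}\chi$ and $\nu\in[0,1]^\mu$, the vector $t=h(j+\xi)-T(j+\xi)x(\nu)$ stays in a ball whose radius does not depend on $j$. By Lemma 1 there is a set $Z$ of boundedly many integer vectors, each of norm $O(n_j)$, such that for these $(\xi,\nu)$
$$\Phi(q,t)=\min_{z\in Z}\{\langle q_2,z\rangle+\Phi_L(q_1,t-W_2z)\},\qquad q=q(j+\xi).\tag{4}$$
Here $\Phi_L(q_1,t)=\inf\{\langle q_1,y_1\rangle:W_1y_1\le t\}$.

The function $\Phi_L$ is finite on a product $\mathcal D\times\mathcal K$ of polyhedral cones, with $q_1\in\mathcal D$, and equals $+\infty$ for $t\notin\mathcal K$. On $\mathcal D\times\mathcal K$ it is continuous, and it is bilinear on each of finitely many polyhedral cones covering this set. For fixed $q_1$ it is a maximum of finitely many linear forms $\langle\pi_i,t\rangle$ on $\mathcal K$ ([21], [18, Lemma 1]). Hence (4) is $O(n_j^2)$ where it is finite. Treating $j$, $n_j$, the elements of $Z$ and the coefficients of $x(\cdot)$ as real parameters shows that $\mathcal G$ is tame, with $G$ semialgebraic.

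Write $\mathcal K=\{t:\langle w_l,t\rangle\ge0\text{ for all }l\}$ and fix $\nu$. Among the equations $\langle w_l,t-W_2z\rangle=0$, $z\in Z$, take those that define hyperplanes in $\xi$. In the interior of each resulting polyhedron $P$, the set of $z\in Z$ with $t-W_2z\in\mathcal K$ is constant. If this set is empty, take $g_P=0$. Otherwise (4) is a minimum of functions with Lipschitz constants $O(n_j)$ on $P\cap\operatorname{supp}\chi$. This proves the first part of (b).

If $q$ is deterministic, add the hyperplanes on which two of the functions $\langle q_2,z\rangle+\langle\pi_i,t-W_2z\rangle$ agree, and add the differences $\pi_i-\pi_{i'}$ to the list of the $w_l$. Then $g_P$ is $\chi$ times an affine function with bounded coefficients.

In both cases the hyperplanes have normals $a_l(x(\nu))$, where $a_l(x)=\nabla_\xi\langle w_l,h(\xi)-T(\xi)x\rangle$ is affine in $x$. Let $\Gamma_s$ be the closure of the set of all vectors
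$$\sum_{i=1}^{s-1}\alpha_i\,a_{l_i}(x^0+B\nu),\qquad \alpha\in\mathbb R^{s-1},\ \nu\in[0,1]^\mu,$$
over the finitely many choices of $x^0$ and $l_i$. Semialgebraic images and closures do not increase dimension, so (c) follows. □

## 3 ANOVA decomposition after an orthogonal transformation

Let $\lambda$ be the Haar probability measure on the orthogonal group $O(d)$, which has dimension $N=d(d-1)/2$. We call its elements rotations and put $f^Q(\eta)=f(Q\eta)$. For a general normal vector, choosing $Q$ amounts to choosing a factorization of the covariance matrix.

For $v\subseteq\mathfrak D=\{1,\dots,d\}$, let $P_{-v}$ integrate out the variables not in $v$ against their normal densities. The ANOVA terms are [16]
$$f_u=\sum_{v\subseteq u}(-1)^{|u|-|v|}P_{-v}f.\tag{5}$$
With $\partial^u=\prod_{i\in u}\partial_i$, this gives $\partial^uf_u=\partial^uP_{-u}f$ in the sense of distributions. We measure smoothness by
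$$\|g\|_b^2=\sum_{v\subseteq\mathfrak D}\int_{\mathbb R^d}|\partial^vg(\eta)|^2\prod_{i=1}^de^{-2b|\eta_i|}\,d\eta\qquad(b>0).\tag{6}$$
Since $\rho\le C\prod_ie^{-2b|\eta_i|}$, this space embeds continuously into both spaces used in [18]: the space $\mathcal W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}(\mathbb R^d)$, and the unanchored tensor product space $\mathbb F_d$ with weight functions $\psi_i(t)=e^{-b|t|}$.

Fix $1\le k<d$. Let $E(Q)$ be the span of the first $k$ columns of $Q$. For any vector $\omega$ write $Q^\top\omega=(\omega',\omega'')\in\mathbb R^k\times\mathbb R^{d-k}$, so that $|\omega''|=\operatorname{dist}(\omega,E(Q))$. With $\rho_{d-k}$ the standard normal density on $\mathbb R^{d-k}$, set
$$M_Qf(y)=\int_{\mathbb R^{d-k}}f(Q(y,\zeta))\rho_{d-k}(\zeta)\,d\zeta,\qquad |F|_{k,b}^2=\sum_{|\alpha|\le k}\int_{\mathbb R^k}|D^\alpha F|^2e^{-2b|y|}\,dy .$$
If $|v|=k$, a permutation matrix $S$ depending only on $v$ gives
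$$\|P_{-v}f^Q\|_b\le C\,|M_{QS}f|_{k,b}.\tag{7}$$

We control the right-hand side by energies that are integrals of subanalytic functions. Let $\hat g(\omega)=\int g(\xi)e^{-i\langle\omega,\xi\rangle}d\xi$. The function $(1-|t|)_+^2$ on $\mathbb R$ has Fourier transform
$$\kappa(\sigma)=4(\sigma-\sin\sigma)/\sigma^3,$$
which lies between two positive multiples of $(1+|\sigma|)^{-2}$. For an integer $K>d$ and $(a,z)\in\mathbb R^k\times\mathbb R^{d-k}$ put
$$V(a,z)=|a|^{2K}\prod_i\kappa(a_i)^{2K}\prod_i\kappa(z_i)^{2K}.$$
Then
$$V(a,z)\le \frac{C|a|^{2K}}{(1+|a|+|z|)^{4K}},\qquad V(a,z)\ge c(1+|z|)^{-4Kd}\quad\text{if }\tfrac12\le|a|\le1.\tag{8}$$
The inverse Fourier transform $H$ of $V$ arises by differentiating a tensor product of splines. It is continuous, compactly supported and piecewise polynomial. For real $g$ and $R\ge1$ define
$$e_R(g,Q)=\int|\hat g(\omega)|^2V(\omega'/R,\omega'')\,d\omega=(2\pi)^dR^k\iint g(\xi)g(\xi+z)H(Rz',z'')\,d\xi\,dz.\tag{9}$$

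**Lemma 2** *Let $|g|\le1$ and $g(\xi)=0$ for $|\xi|>r_0$. For all $Q\in O(d)$ and $w\in\mathbb R^d$,*
$$|M_Q[g(\cdot-w)]|_{k,b}\le Ce^{-b|w|}\Big(1+\sum_{R=1,2,4,\dots}R^{2k}e_R(g,Q)\Big)^{1/2},$$
*where $C$ depends only on $d,K,r_0,b$.*

*Proof* Let $\vartheta(\zeta)$ be the product of $\rho_{d-k}(\zeta+w'')$ with a fixed smooth cutoff that equals one for $|\zeta|\le r_0$. The function to be estimated is $F(y-w')$, where
$$F(y)=\int g(Q(y,\zeta))\vartheta(\zeta)\,d\zeta,\qquad \hat F(\omega')=(2\pi)^{k-d}\int\hat g(Q(\omega',z))\hat\vartheta(-z)\,dz.$$
Every derivative of $\vartheta$ is $O(e^{-|w''|^2/4})$. Thus $|\hat\vartheta(z)|\le Ce^{-|w''|^2/4}(1+|z|)^{-4Kd}$, and the Cauchy–Schwarz inequality yields
$$|\hat F(\omega')|^2\le Ce^{-|w''|^2/2}\int|\hat g(Q(\omega',z))|^2(1+|z|)^{-4Kd}dz .$$
Multiply by $(1+|\omega'|)^{2k}$ and integrate. Use (8) on the shells $R/2\le|\omega'|\le R$ and Plancherel's theorem on $|\omega'|\le1/2$. This bounds the $H^k$ norm of $F$. Finally, $F(y)=0$ for $|y|>r_0$, and $b|w'|+|w''|^2/4\ge b|w|-b^2$. □

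## 4 A maximal estimate for tame families

In this section *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [6], which contains all subanalytic sets. We use three known facts.

**(F1)** If a subanalytic function $G(p,\xi)$ is integrable in $\xi$ for every $p$, then $p\mapsto\int G(p,\xi)\,d\xi$ is definable ([3], [2, Theorem 1.3]).

**(F2)** A definable family of nonempty sets has a definable selection. A definable map is continuous on each part of some finite definable partition of its domain. In a definable family, the number of connected components of a subset of $\mathbb R$ is uniformly bounded, and so is the number of monotonicity intervals of a univariate function [5, Chapters 3 and 6].

**(F3)** (Gromov's waist inequality [11], [14, Theorem 1.1].) Let $1\le\mu\le N$ and let $F:\mathbb R^N\to\mathbb R^\mu$ be continuous. Then some fiber satisfies
$$\gamma_N\big(F^{-1}(\nu)+r\mathbb B^N\big)\ge\gamma_\mu(r\mathbb B^\mu)\qquad\text{for all }r>0.$$
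Here $\gamma_N$ is the standard normal measure and $\mathbb B^N$ the unit ball.

Let $\Gamma\subset\mathbb R^d$ be a closed cone and $s\ge1$ an integer. Put
$$A(R,\theta)=\{\omega:\ R\le|\omega|\le2R,\ \operatorname{dist}(\omega,\Gamma)\ge\theta|\omega|\}.$$
A tame set $\mathcal G$ has *decay $s$ off $\Gamma$* if for every $\theta>0$ there is $C_\theta$ with
$$\int_{A(R,\theta)}|\hat g_\nu|^2\,d\omega\le C_\theta R^{-s}\qquad(g\in\mathcal G,\ \nu\in[0,1]^\mu,\ R\ge1).\tag{10}$$
From now on we take $K=d+s+1$ in (9).

**Proposition 2** *Let $\mu<d$, let $\mathcal G$ be tame with decay $s$ off $\Gamma$, and let $E(Q_0)\cap\Gamma=\{0\}$. There are a neighborhood $\mathcal O$ of $Q_0$ and a constant $C$ such that*
$$\lambda\Big\{Q\in\mathcal O:\ \sup_{\nu\in[0,1]^\mu}e_R(g_\nu,Q)>\varepsilon\Big\}\le C\big(\varepsilon^{-1}R^{-(s+d-k-\mu)}\big)^{1/N}\tag{11}$$
*for all $g\in\mathcal G$, $R\ge1$ and $\varepsilon>0$.*

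*Proof* The Cayley transform provides a smooth semialgebraic chart $\phi:[0,1]^N\to O(d)$ whose image $\mathcal O$ is a neighborhood of $Q_0$. In this chart $\lambda$ is comparable to Lebesgue measure. We take $\mathcal O$ so small that $\phi$ is 1-Lipschitz for the operator norm and that, for some $\theta>0$,
$$|\omega''|\ge\theta|\omega|\quad\text{whenever }Q\in\mathcal O\text{ and }\operatorname{dist}(\omega,\Gamma)<\theta|\omega|.\tag{12}$$
Constants below do not depend on $g,\nu,R,\varepsilon$.

*Step 1: a stable majorant.* With $r=|\omega|/R$, set
$$e_R^*(g,Q)=\int|\hat g(\omega)|^2\,r^{2K}(1+r+|\omega''|)^{-4K}d\omega .$$
We have $|\omega'|/R\le r\le|\omega'|/R+|\omega''|$. Moving $Q$ by at most $1/R$ changes $|\omega''|$ by at most $r$. Hence (8) gives
$$e_R(g,Q)\le Ce_R^*(g,\tilde Q)\qquad\text{if }\|Q-\tilde Q\|\le1/R.\tag{13}$$

*Step 2: the average for one decision.* We claim that for each $\nu$
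$$\int_{\mathcal O}e_R^*(g_\nu,Q)\,d\lambda(Q)\le CR^{-s-(d-k)}.\tag{14}$$
For the frequencies in (12), the weight in $e_R^*$ is at most $CR^{-2K}$, and Plancherel's theorem suffices.

For the others, observe that $Q^\top\omega$ is uniformly distributed on a sphere, so that $\lambda\{|\omega''|\le\sigma\}\le C(\sigma/|\omega|)^{d-k}$. Since $K>d$, the integral of the weight over $O(d)$ is at most
$$r^{2K}(1+r)^{-3K}\int(1+|\omega''|)^{-K}d\lambda\le CR^{-(d-k)}\min\{r,1\}^K .$$
By (10) and $K>s$, the integral of $|\hat g_\nu|^2\min\{r,1\}^K$ over these frequencies is at most
$$CR^{-K}+C\sum_{S=1,2,4,\dots}S^{-s}\min\{S/R,1\}^K\le CR^{-s}.$$
This proves (14).

*Step 3: a continuous choice of bad decisions on a cube.* Let $B$ be the set of $\alpha\in[0,1]^N$ such that $e_R(g_\nu,\phi(\alpha))>\varepsilon$ for some $\nu$. Write $g=G(p,\cdot,\cdot)$. By (9) and (F1), the inequality is a definable condition on $(p,R,\varepsilon,\alpha,\nu)$. By (F2), we can select such a $\nu$ as a definable function of $(p,R,\varepsilon,\alpha)$, continuous on each of $n_0$ definable sets that partition its domain. Consequently $B$ has a subset $B_0$, a fiber of one of these sets, on which $\alpha\mapsto\nu(\alpha)$ is continuous and which satisfies $\operatorname{vol}B_0\ge\operatorname{vol}B/n_0$.

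For $\delta>0$ define successively
$$B_i=\{\alpha:\ \alpha+[0,\delta]\mathbf e_i\subseteq B_{i-1}\},\qquad i=1,\dots,N,$$
where the $\mathbf e_i$ are the unit vectors. These sets belong to finitely many definable families with parameters $(p,R,\varepsilon,\delta)$. Hence each axis-parallel line meets each of them in at most $n_1$ intervals or points, for a fixed $n_1\ge1$. By Fubini's theorem, $\operatorname{vol}(B_{i-1}\setminus B_i)\le n_1\delta$. We may assume $\operatorname{vol}B>0$, and choose
$$\delta=\operatorname{vol}B/(2Nn_0n_1).$$
Then $B_N\ne\emptyset$, so $B_0$ contains a cube of side $\delta$.

*Step 4: one decision that is often bad.* Map $\mathbb R^N$ onto the interior of this cube by applying the normal distribution function in each coordinate and rescaling. This map is 1-Lipschitz and carries $\gamma_N$ to the uniform distribution. Apply (F3) to its composition with $\nu(\cdot)$, with radius $1/R$. We obtain $\nu_0\in[0,1]^\mu$ and a subset of the cube, of volume at least $c\delta^NR^{-\mu}$, whose points are all within $1/R$ of $\{\alpha\in B_0:\nu(\alpha)=\nu_0\}$. For $\mu=0$ we take the whole cube.

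On this subset, (13) gives $e_R^*(g_{\nu_0},\phi(\alpha))\ge c\varepsilon$. Comparison with (14) yields
$$\varepsilon\,\delta^NR^{-\mu}\le CR^{-s-(d-k)}.$$
Since $\delta$ is a fixed multiple of $\operatorname{vol}B$, this is (11). □

The following consequence is independent of the two-stage structure.

**Theorem 1** *Let $\mu<d$ and $1\le k<d$. Let $\mathcal G$ be tame with decay $s$ off a closed semialgebraic cone $\Gamma$, where*
$$3k<d-\mu+s,\qquad\dim\Gamma\le d-k.\tag{15}$$
*Let $a>0$, and let $\mathcal G_j\subseteq\mathcal G$, $j\in\mathbb Z^d$, have at most $Ce^{a|j|}$ elements. Denote by $\mathcal F$ the set of all functions*
$$f(\xi)=\sum_j\sum_{g\in\mathcal G_j}c_{j,g}\,g_{\nu(j,g)}(\xi-j-w)\tag{16}$$
*with $|c_{j,g}|\le Ce^{a|j|}$, $\nu(j,g)\in[0,1]^\mu$ and $|w|\le C$. If $b>(2+N/2)a$, then for almost every $Q\in O(d)$*
$$\sup_{f\in\mathcal F}\ \max_{|u|\le k}\|(f^Q)_u\|_b<\infty .$$

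*Proof* For a fixed unit vector $\omega$, the matrices with $\omega\in E(Q)$ form a set of dimension $N-(d-k)$. The unit vectors in $\Gamma$ form a semialgebraic set of dimension less than $d-k$. Hence the matrices with $E(Q)\cap\Gamma\ne\{0\}$ form a semialgebraic set of dimension less than $N$, which is null. Its complement is covered by countably many neighborhoods from Proposition 2. We work in one of them.

Choose $a'$ with $aN/2<a'<b-2a$. For $g\in\mathcal G_j$ and dyadic $R$, apply (11) with $\varepsilon=R^{-2k-1/2}e^{2a'|j|}$. Since $s+d-k-\mu\ge2k+1$, the measures of the exceptional sets add up to at most
$$C\sum_j\sum_Re^{a|j|}e^{-2a'|j|/N}R^{-1/(2N)}<\infty .$$
Also $e_R\le C$, because $V$ is bounded. By the Borel–Cantelli lemma, almost every $Q$ therefore admits a constant $C_Q$ with
$$e_R(g_\nu,Q)\le C_QR^{-2k-1/2}e^{2a'|j|}\qquad\text{for all }j,\ g\in\mathcal G_j,\ \nu\text{ and dyadic }R.$$
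The series (16) converges absolutely in $L_1(\rho)$, so $M_Q$ may be applied termwise. After enlarging $C_Q$, Lemma 2 gives
$$\sup_{f\in\mathcal F}|M_Qf|_{k,b}\le C_Q\sum_je^{(2a+a'-b)|j|}<\infty .$$
Condition (15) persists when $k$ is decreased, and $\lambda$ is invariant under $Q\mapsto QS$. The integrals $f_\emptyset$ are uniformly bounded by (16). The assertion now follows from (5) and (7). □

## 5 Uniform smoothness of two-stage mixed-integer integrands

It remains to determine the decay of the functions in Proposition 1.

**Lemma 3** *Every tame set has decay $1$ off $\{0\}$. For $1\le s\le d$, the set $\mathcal G$ of Proposition 1 has decay $s$ off $\Gamma_s$, provided that $s\le3$ or $q$ is deterministic.*

*Proof* Consider a subanalytic family of uniformly bounded functions $g$ with supports of uniformly bounded diameter. By (F2), their variation along lines is uniformly bounded. Hence $\|g(\cdot+z)-g\|_2^2\le C|z|$. Averaging over $|z|\le1/S$ and applying Plancherel's theorem gives
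$$\int_{|\omega|\ge S}|\hat g|^2\,d\omega\le C/S.\tag{17}$$
This proves the first assertion.

Let $F$ be a face of codimension $l\le s-1$ of one of the polyhedra $P$, where $F=P$ is allowed. For a function $g$ on $F$ write
$$I_Fg(\omega)=\int_Fg(\xi)e^{-i\langle\omega,\xi\rangle}\,d\sigma_F(\xi).$$
Its modulus depends only on the projection $\pi_F\omega$ of $\omega$ onto the direction space of $F$. By Proposition 1(c), $|\pi_F\omega|\ge\theta R$ on $A(R,\theta)$. The remaining $l$ coordinates of $\omega$ range over a set of volume $O(R^l)$. If $g\mathbb 1_F$ belongs to a family as above, (17) in the affine hull of $F$ therefore yields
$$\int_{A(R,\theta)}|I_Fg|^2\,d\omega\le C_\theta R^{l-1}.\tag{18}$$

If $g$ is Lipschitz with compact support, the divergence theorem on $F$ gives, for $\omega\in A(R,\theta)$,
$$|I_Fg|\le\frac1{\theta R}\Big(\sum_e|I_F\,\partial_eg|+\sum_{F'}|I_{F'}g|\Big).\tag{19}$$
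Here $e$ runs through an orthonormal basis of the direction space of $F$, and $F'$ through the facets of $F$.

Start with $I_Pg_P$ and apply (19) repeatedly. Each term has the form $C_\theta R^{-l-i}|I_FD^ig_P|$, with a face of codimension $l$ and a derivative of order $i$. We expand a term as long as $l+2i\le s-2$. For $s\le3$ this only requires $g_P$ to be Lipschitz. For deterministic $q$ the $C^d$ bound suffices.

We end with boundedly many terms, each with $l\le s-1$ and $l+2i\ge s-1$. The functions occurring in them are uniformly bounded. They belong to semialgebraic families, if derivatives are set to zero on the null sets where they do not exist. By (18), the square of each term has integral at most $C_\theta R^{-l-2i-1}\le C_\theta R^{-s}$ over $A(R,\theta)$. Summing over the polyhedra $P$ proves (10). □

We can now state the main result.

**Theorem 2** *Assume (A1)–(A3) and $d-\mu\ge2$. Let*
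$$k=\Big\lceil\frac{d-\mu}3\Big\rceil,\qquad\text{or, if $q$ is deterministic,}\qquad k=\Big\lfloor\frac{d-\mu}2\Big\rfloor .$$
*Then almost every $Q\in O(d)$ satisfies*
$$\sup_{x\in X}\ \max_{|u|\le k}\|(f_x^Q)_u\|_b<\infty\qquad\text{for all }b>0.$$

*Proof* Put $d_*=d-\mu$ and $s=3k-d_*+1$. In both cases $d_*/3\le k\le d_*/2$, so $1\le s\le d$. In the first case $s\le3$. By Lemma 3, $\mathcal G$ has decay $s$ off $\Gamma_s$. The first condition in (15) holds by the choice of $s$. The second holds because $4k\le2d_*$ gives
$$\dim\Gamma_s\le\mu+3k-d_*\le d-k.$$
By Proposition 1, the integrands have the form (16) for every $a>0$. Apply Theorem 1 along a sequence $b\downarrow0$ and use that $\|\cdot\|_b$ decreases in $b$. □

Theorem 1 also covers jumps that have been bent by a nonlinear transformation of the data.

**Corollary 1** *Assume (A1), (A2) and $d-m\ge3$. Let $\xi=\tau(\eta)$, where $\eta$ is standard normal in $\mathbb R^d$ and each $\tau_i$ is either affine or the exponential of an affine function. There is $b>0$ such that for almost every $Q$*
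$$\sup_{x\in X}\ \max_{|u|\le(d-m)/3}\|((f_x\circ\tau)^Q)_u\|_b<\infty .$$

*Proof* Carry out the construction in Proposition 1 with $\{0\}$ in place of $\mathcal L$, so that $\mu$ becomes $m$ and $w=0$. Then $\chi(\eta)f_x(\tau(j+\eta))$ is a linear combination of the functions
$$\chi(\eta)\,g_\nu(\tau(j+\eta)-j'),\qquad g\in\mathcal G_{j'},\quad|j'|\le Ce^{C|j|}.$$
Their number and their coefficients are $O(e^{a|j|})$ for some $a$. Each exponential component of $\tau(j+\eta)$ is the real parameter $\tau_i(j)$ times a fixed entire function of $\eta\in\operatorname{supp}\chi$. The functions therefore form a tame set. Apply Lemma 3 and Theorem 1 with $s=1$ and $\Gamma=\{0\}$. □

## 6 Programs for which no rotation does better

We show that the orders in Theorem 2 cannot be raised, even if $Q$ is chosen with full knowledge of the program. Fix $m\ge0$ and $1\le k\le d-m$. Put $p=d-m-k$ and
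$$\bar\xi=(\xi_1,\dots,\xi_p),\qquad\ell=\ell(x,\xi)=\xi_{p+1}+\sum_{i=1}^mx_i\xi_{p+1+i}.$$
The next two examples have first-stage variables $(x,\beta)\in[-1,1]^m\times\{0,1\}$.

**Example 1** Minimize
$$\sum_{i=1}^p\Big[\xi_i(y_i+v_i)+|\xi_i-y_i-\tilde y_i|+|v_i|\Big]+\xi_{p+1}z_2+\sum_{i=1}^m\xi_{p+1+i}w_i+z_3$$
over real $y,\tilde y,v,w$ and $z\in\{0,1\}^3$, subject to $z_1+z_2+z_3=1$, $z_1\le\beta$ and
$$|y_i|\le z_1,\quad|\tilde y_i|\le1-z_1,\quad|v_i|\le1-z_1,\quad|w_i|\le z_2,\quad|x_i-w_i|\le1-z_2 .$$
With epigraph variables for the absolute values, this has the form (2) with deterministic $T$. It is always feasible and its relaxation is bounded, so (A1) and (A2) hold.

The constraints force $w=z_2x$. For $z_1=1$, the minimum of the $i$th bracket is $\min\{\xi_i^2,1\}$. For $z_1=0$, it is $(|\xi_i|-1)_+-(|\xi_i|-1)_+=0$. The optimal value is thus $\min\{\ell,1\}$ for $\beta=0$ and $\min\{|\bar\xi|^2,\ell,1\}$ for $\beta=1$. The two integrands differ by
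$$\Delta_x(\xi)=\big(\min\{\ell,1\}-|\bar\xi|^2\big)_+ .\tag{20}$$

**Example 2** Minimize $z\in\mathbb Z$ subject to $z\ge\beta$, $z\ge\ell$ and $z\ge\xi_i$ for $i\le p$. The costs are deterministic, and (A1) and (A2) hold. The integrands for $\beta=1$ and $\beta=0$ differ by
$$\Delta_x(\xi)=\mathbb 1\{\bar\xi\le0,\ \ell\le0\}.\tag{21}$$

We use the following elementary test for smoothness, in which $\tau_+^0$ denotes the Heaviside function.

**Lemma 4** *Let $\tau$ be affine on $\mathbb R^k$ with all $\partial_i\tau\neq0$, and let $\tau(y_0)=0$. Let $A$ be smooth with $A(y_0)\ne0$. If $0\le\gamma\le k-\frac12$, then $\partial_1\cdots\partial_k(\tau_+^\gamma A)$ is not square integrable in any neighborhood of $y_0$.*

*Proof* Use affine coordinates $(\tau,\tilde y)$ and test functions $\varphi(\tau/\delta)\psi(\tilde y)$, where $\psi\ge0$ is nonzero with small support around $\tilde y_0$. Since $\tau_+^\gamma$ is not a polynomial, we can choose $\varphi$ with $\int\tau_+^\gamma\varphi^{(k)}(\tau)\,d\tau\ne0$. The distribution then takes the value $\delta^{\gamma+1-k}(c+O(\delta))$ with $c\ne0$ as $\delta\to0$. A square integrable function would give $o(\delta^{1/2})$ by the Cauchy–Schwarz inequality. This is impossible, since $\gamma+1-k\le\frac12$. □

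**Theorem 3** *Let $m\ge0$, and consider either of the following cases:*

*(i) $d-m\ge2$ and $k=\lceil(d-m)/3\rceil+1$;*

*(ii) $d-m\ge1$ and $k=\lfloor(d-m)/2\rfloor+1$.*

*There is a program satisfying (A1)–(A3), with $X=[-1,1]^m\times\{0,1\}^{m_0}$ for some $m_0$ and with $\mu=m$, that has the following property. For every $Q\in O(d)$ there is $x\in X$ such that $\partial^u(f_x^Q)_u$ is not locally square integrable for $u=\{1,\dots,k\}$. In case (i) the matrix $T$ is deterministic. In case (ii) the costs $q$ are deterministic.*

*Proof* In both cases $k\le d-m$. We use Example 1 in case (i) and Example 2 in case (ii).

Let $\mathcal O$ be the set of all $Q$ for which $E(Q)\cap(\mathbb R^{d-k+1}\times\{0\})$ is a line spanned by a vector
$$\omega=(\epsilon,1,x,0),\qquad\epsilon\in(0,\infty)^p,\quad|\epsilon|<\tfrac12,\quad x\in(-1,1)^m,$$
that is not orthogonal to any of the first $k$ columns of $Q$. This set is open, because the two subspaces are transversal. It is nonempty: take as first columns a generic orthonormal basis of the span of $\omega$ and the last $k-1$ unit vectors.

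Fix $Q\in\mathcal O$, take $x$ from its vector $\omega$, and write $\xi=Q(y,\zeta)$. Since $\omega\in E(Q)$,
$$\ell+\langle\epsilon,\bar\xi\rangle=\langle\omega,\xi\rangle=:\sigma(y)$$
is a linear function of $y$ alone, with all coefficients nonzero. Moreover, $E(Q)$ meets $\mathbb R^p\times\{0\}$ only at the origin. Hence, given $y$, the vector $\bar\xi$ has a nondegenerate normal density $\pi(\cdot-Ly)$, with fixed $\pi$ and a linear map $L$. For $p=0$ the integrals below are read as $1$, and for $k=d$ we put $M_Qf=f^Q$.

In case (i), let $|\sigma(y)|<\frac12$. If $\ell>1$, then $|\bar\xi|>1$ and $\ell<\frac12+\frac12|\bar\xi|<|\bar\xi|^2$. So the truncation in (20) has no effect, and
$$\Delta_x=(\ell-|\bar\xi|^2)_+=(\tau-|\bar\xi+\epsilon/2|^2)_+,\qquad\tau=\sigma+|\epsilon|^2/4 .$$
It follows that
$$M_Q\Delta_x=\tau_+^{1+p/2}A,\qquad A(y)=\int_{|v|\le1}(1-|v|^2)\,\pi(\sqrt\tau\,v-\epsilon/2-Ly)\,dv .$$
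The integral is an even entire function of $\sqrt\tau$, jointly entire with $Ly$. Thus $A$ extends smoothly across the hyperplane $\tau=0$, on which it is positive and $|\sigma|<\frac12$. Since $3k\ge d-m+3$, we have $1+p/2\le k-\frac12$.

In case (ii), put $\tau=-\sigma$. Then (21) gives
$$M_Q\Delta_x=\tau_+^pA,\qquad A(y)=\int_{\{v\ge0,\ \langle\epsilon,v\rangle\le1\}}\pi(-\tau v-Ly)\,dv .$$
Again $A$ is smooth and positive. Since $2k\ge d-m+1$, we have $p\le k-1$.

In both cases Lemma 4 shows that $\partial^uM_Q\Delta_x$ is not locally square integrable.

By compactness there are $U_1,\dots,U_{m_0}\in O(d)$ such that the sets $U_i^{-1}\mathcal O$ cover $O(d)$. Form a second stage from $m_0$ separate copies of the example. They share the continuous first-stage vector $x$. The $i$th copy has its own binary variable $\beta_i$ and uses $U_i\xi$ in place of $\xi$. This program has $\mathcal L=\{0\}$, so $\mu=m$. Indeed, in case (i) the vector $x$ enters rows in which $h$ is deterministic. In case (ii), $T(\xi)v$ depends on $\xi$ for every nonzero $v\in\mathbb R^m\times\{0\}$.

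Given any $Q$, choose $i$ with $U_iQ\in\mathcal O$, and let $x$ be the vector attached to $U_iQ$ above. The integrands of the decisions $(x,0)$ and $(x,\mathbf e_i)$ differ by $\pm\Delta_x(U_i\xi)$. Since $\partial^u(f^Q)_u=\partial^uM_Qf$, at least one of these two decisions has the asserted property. □

**Remark 1** For $p\ge1$, Example 1 has a kink along a piece of the paraboloid $\ell=|\bar\xi|^2$, although it has only three feasible integer second-stage decisions. Its integrand is therefore not linear-quadratic on finitely many polyhedra, contrary to [18, Proposition 2]. This is why Proposition 1 asserts only Lipschitz continuity on the polyhedra when $q$ is random.

**Remark 2** The loss of $m$ dimensions in Theorem 3 is caused by uniformity alone. Theorem 2 applies to any single decision of these programs with $\mu=0$, and gives the orders $\lceil d/3\rceil$ and $\lfloor d/2\rfloor$, respectively, for $d\ge2$. For instance, take $m=d-1\ge1$ in case (ii). Each decision is smoothed up to order $\lfloor d/2\rfloor$ by almost every rotation, yet no rotation smooths even the first order terms of all decisions.

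## 7 Consequences for lattice rules and conclusions

Let $I_n$ be a randomly shifted rank-1 lattice rule with $n$ points, transferred to $\mathbb R^d$ by the inverse normal distribution function. Let $I$ denote the normal integral, and consider $\mathbb F_d$ with $\psi_i(t)=e^{-|t|}$. By [15] and [19, Theorem 8], for each $\delta\in(0,\frac12]$ and each prime $n$ a generating vector can be constructed such that
$$\Big(\mathbb E\sup_{\|g\|_{\mathbb F_d}\le1}|Ig-I_ng|^2\Big)^{1/2}\le C(\delta)\,n^{-1+\delta}.\tag{22}$$
Let $v$ be the infimum in (1), and let $v_n$ be the infimum obtained when the integral is replaced by $I_nf_x^Q$. Expectations of suprema are understood as outer expectations.

**Corollary 2** *Under the assumptions of Theorem 2, and with $k$ as there, almost every $Q$ has the following property. The functions $F_x=\sum_{|u|\le k}(f_x^Q)_u$, $x\in X$, form a bounded subset of $\mathbb F_d$, and every sequence of rules with (22) satisfies*
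$$\big(\mathbb E|v-v_n|^2\big)^{1/2}\le C(Q,\delta)\,n^{-1+\delta}+\Big(\mathbb E\sup_{x\in X}|I_n(f_x^Q-F_x)|^2\Big)^{1/2}.\tag{23}$$

*Proof* Boundedness follows from Theorem 2 and the embedding noted after (6). We take the continuous representatives of the $F_x$. Since $If_x=IF_x$,
$$|v-v_n|\le\sup_{x\in X}|IF_x-I_nF_x|+\sup_{x\in X}|I_n(f_x^Q-F_x)|.$$
Apply (22) to the first term. □

Up to the orders of Theorem 2, and for almost every factorization of a normal covariance matrix, the low order part of the error thus needs neither the geometric condition nor the membership in $\mathbb F_d$ assumed in [18, Theorem 2]. Such factorizations exist arbitrarily close to any given one, including the principal component factorization. By Theorem 3, no choice of factorization guarantees smoothness at the next order.

Our results concern smoothness in a fixed dimension. They do not bound the last term in (23), and they do not track how the constants depend on $d$. We also do not know whether the order in Corollary 1 is optimal for lognormal data.

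## References

1. Brandolini, L., Colzani, L., Travaglini, G.: Average decay of Fourier transforms and integer points in polyhedra. Ark. Mat. **35**, 253–275 (1997)
2. Cluckers, R., Miller, D.J.: Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. **156**, 311–348 (2011)
3. Comte, G., Lion, J.-M., Rolin, J.-P.: Nature log-analytique du volume des sous-analytiques. Illinois J. Math. **44**, 884–888 (2000)
4. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**, 251–264 (1986)
5. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
6. van den Dries, L., Miller, C.: On the real exponential field with restricted analytic functions. Israel J. Math. **85**, 19–56 (1994)
7. Falconer, K.J.: Continuity properties of $k$-plane integrals and Besicovitch sets. Math. Proc. Camb. Philos. Soc. **87**, 221–226 (1980)
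8. Gilbert, A.D., Kuo, F.Y., Sloan, I.H.: Preintegration is not smoothing when monotonicity fails. arXiv:2112.11621 (2021)
9. Griebel, M., Kuo, F.Y., Sloan, I.H.: The smoothing effect of integration in $\mathbb R^d$ and the ANOVA decomposition. Math. Comput. **82**, 383–400 (2013)
10. Griewank, A., Kuo, F.Y., Leövey, H., Sloan, I.H.: High dimensional integration of kinks and jumps—smoothing by preintegration. J. Comput. Appl. Math. **344**, 259–274 (2018)
11. Gromov, M.: Isoperimetry of waists and concentration of maps. Geom. Funct. Anal. **13**, 178–215 (2003)
12. He, Z.: On the error rate of conditional quasi-Monte Carlo for discontinuous functions. SIAM J. Numer. Anal. **57**, 854–874 (2019)
13. Katz, N.H., Rogers, K.M.: On the polynomial Wolff axioms. Geom. Funct. Anal. **28**, 1706–1716 (2018)
14. Klartag, B.: Convex geometry and waist inequalities. Geom. Funct. Anal. **27**, 130–164 (2017)
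15. Kuo, F.Y., Sloan, I.H., Wasilkowski, G.W., Waterhouse, B.J.: Randomly shifted lattice rules with the optimal rate of convergence for unbounded integrands. J. Complex. **26**, 135–160 (2010)
16. Kuo, F.Y., Sloan, I.H., Wasilkowski, G.W., Woźniakowski, H.: On decompositions of multivariate functions. Math. Comput. **79**, 953–966 (2010)
17. Leövey, H., Römisch, W.: Quasi-Monte Carlo methods for linear two-stage stochastic programming problems. Math. Program. **151**, 315–345 (2015)
18. Leövey, H., Römisch, W.: Quasi-Monte Carlo methods for two-stage stochastic mixed-integer programs. Math. Program. **190**, 361–392 (2021)
19. Nichols, J.A., Kuo, F.Y.: Fast CBC construction of randomly shifted lattice rules achieving $O(n^{-1+\delta})$ convergence for unbounded integrands over $\mathbb R^s$ in weighted spaces with POD weights. J. Complex. **30**, 444–468 (2014)
20. Peres, Y., Schlag, W.: Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. Duke Math. J. **102**, 193–251 (2000)
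21. Walkup, D., Wets, R.J.-B.: Lifting projections of convex polyhedra. Pac. J. Math. **28**, 465–475 (1969)
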